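\documentclass[aip,jmp,amsmath,amssymb,reprint,onecolumn]{revtex4-1}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{mathptmx}
\usepackage{amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{A short proof of the generalized strong subadditivity for bosonic quantum systems}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give a short proof of the theorem of De Palma and Trevisan that, under the scaling condition, the Brascamp--Lieb constant of a bosonic system with quantum memory equals the classical one.
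As in their theorem, the states have finite energy, the memory has finite entropy, and each linear map selects either a bosonic subsystem or a family of commuting quadratures.
The idea is to add Gaussian noise at a rate given by the inverse of the gradient of the entropy.
This assigns to each such state one classical Gaussian variable whose entropy equals the conditional entropy of the state, and whose linear images bound from below all the corresponding conditional entropies.
The proof needs neither the theory of Gaussian optimizers nor the classical Brascamp--Lieb theorem, whose entropic form it also proves.
\end{abstract}

\maketitle

\section{Introduction and main result}

Consider a random variable $X$ in $\mathbb{R}^n$ whose law has density $p$ with respect to $\dd^nx/(2\pi)^{n/2}$.
Its \emph{Shannon differential entropy} is $S(X)=-\mathbb{E}\ln p(X)$.
With this choice of measure, a Gaussian variable with covariance matrix $\alpha>0$ has entropy
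\begin{equation}
S_G(\alpha)=\frac12\ln\det(\ee\,\alpha)\,.
\end{equation}
The entropic Brascamp--Lieb problem asks how large $S(X)$ can be when the entropies of some linear images of $X$ are known.

\begin{defn}[Brascamp--Lieb constant]
Let $\mathbf{B}=(B_1,\ldots,B_K)$, with $B_i\in\mathbb{R}^{n_i\times n}$ of rank $n_i$, and let $\mathbf{p}\in\mathbb{R}^K_{\ge0}$. We set
\begin{align}
f(\mathbf{B},\mathbf{p})&=\sup_X\left(S(X)-\sum_{i=1}^Kp_i\,S(B_iX)\right)\,,\label{eq:f}\\
f_G(\mathbf{B},\mathbf{p})&=\sup_{\alpha>0}\left(S_G(\alpha)-\sum_{i=1}^Kp_i\,S_G\left(B_i\alpha B_i^T\right)\right)\,,\label{eq:fG}
\end{align}
where $X$ ranges over the random variables with finite entropy for which the expression in \eqref{eq:f} is defined.
\end{defn}

Lieb's theorem \cite{Lieb}, in the entropic form due to Carlen and Cordero-Erausquin \cite{CC}, says that $f=f_G$.

In the quantum problem, $X$ is a \emph{bosonic system} with $m$ modes.
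We put $n=2m$ and write $R^X=(R_1^X,\ldots,R_n^X)^T$ for the quadratures, which act on $L^2(\mathbb{R}^m)$ and obey $[R_i^X,R_j^X]=\mathrm{i}\,(\Delta_n)_{ij}\,\mathbb{I}$, with $\Delta_n$ the standard symplectic form.
The memory $M$ is any quantum system with a separable Hilbert space.
We write $\cS(XM)$ for the set of the states of $XM$ such that $X$ has finite energy (\emph{i.e.}, finite second moments) and $M$ has finite von Neumann entropy.
On this set the conditional entropy $S(X|M)=S(XM)-S(M)$ is finite.

We call a matrix $B\in\mathbb{R}^{k\times n}$ of rank $k$ \emph{admissible} in the following two cases.
\begin{description}
\item[Quantum case] $B\Delta_nB^T=\Delta_k$.
The operators $BR^X$ are then the quadratures of a bosonic subsystem $Y$, and $\Phi_B$ denotes the partial trace onto $Y$.
\item[Classical case] $B\Delta_nB^T=0$.
The operators $BR^X$ then commute, $\Phi_B$ denotes their joint measurement, and $Y\in\mathbb{R}^k$ is the outcome.
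Here $S(Y|M)=S(Y)+\mathbb{E}\,S(\rho_M(Y))-S(M)$, where $\rho_M(y)$ is the state of the memory given $Y=y$.
\end{description}
In particular, the identity matrix and all the nonzero row vectors are admissible.
Channels defined on $X$ or $Y$ are understood to act as the identity on $M$.

\begin{defn}[Quantum Brascamp--Lieb constant \cite{DT}]
If $B_1,\ldots,B_K$ are admissible, with outputs $Y_1,\ldots,Y_K$, we set
\begin{equation}\label{eq:fQ}
f_Q(\mathbf{B},\mathbf{p})=\sup_{\rho\in\cS(XM)}\left(S(X|M)(\rho)-\sum_{i=1}^Kp_i\,S(Y_i|M)(\Phi_{B_i}(\rho))\right)\,.
\end{equation}
\end{defn}

Our purpose is to give a simpler proof of the generalized strong subadditivity of De Palma and Trevisan, Theorem 1 of Ref.~\onlinecite{DT}:

\begin{thm}\label{thm:main}
Let $B_i\in\mathbb{R}^{n_i\times2m}$, $i=1,\ldots,K$, be admissible, and let $\mathbf{p}\in\mathbb{R}^K_{\ge0}$ satisfy the scaling condition $\sum_ip_i\,n_i=2m$.
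Then, for every memory $M$, including the trivial one,
\begin{equation}
f_Q(\mathbf{B},\mathbf{p})=f_G(\mathbf{B},\mathbf{p})=f(\mathbf{B},\mathbf{p})\,,
\end{equation}
whether these constants are finite or infinite.
\end{thm}

The original proof runs the heat semigroup in a fixed direction, given by a maximizer of \eqref{eq:fG}.
This follows the classical proofs \cite{BCCT,CC} and the proof by Berta, Sutter and Walter \cite{BSW} of a geometric case without memory.
Since a maximizer need not exist, Ref.~\onlinecite{DT} appeals to the theory of critical subspaces of Ref.~\onlinecite{BCCT}, perturbs $(\mathbf{B},\mathbf{p})$, and removes the perturbation with a continuity theorem for convex functions.
It also constructs a conditional Fisher information, proves its linearity through a chain of concavity and subadditivity statements, and imports a lower bound on the conditional entropy from Ref.~\onlinecite{DT18}.

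We avoid all these steps by letting the state choose the direction of the noise.
The outcome is a statement in which $\mathbf{B}$ and $\mathbf{p}$ do not appear:

\begin{thm}[Gaussian comparison]\label{thm:comp}
Let $\rho\in\cS(XM)$, and let $\gamma$ be the covariance matrix of $\rho_X$.
Then there is a matrix $0<\alpha_*\le\gamma$ such that
\begin{equation}\label{eq:comp}
S(X|M)(\rho)=S_G(\alpha_*)\,,\qquad S(Y|M)(\Phi_B(\rho))\ge S_G\left(B\alpha_*B^T\right)\quad\text{for every admissible }B\,.
\end{equation}
The same holds, with trivial $M$, if $X$ is a random variable in $\mathbb{R}^n$ with finite entropy and finite second moments. In that case $Y=BX$, and every $B$ with full row rank counts as admissible.
\end{thm}

The idea of the proof is as follows.
Let $h(\alpha)$ and $h_B(\alpha)$ be the conditional entropies of $X$ and $Y$ after Gaussian noise with covariance matrix $\alpha$ has been added to $X$.
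Data processing gives $\nabla h_B\le\nabla h$, and $\nabla h_B$ has rank at most $k$.
Hence, along the solution of
\begin{equation}
\alpha'=\left(\nabla h(\alpha)\right)^{-1}\,,
\end{equation}
$h$ grows at rate exactly $n$, while $h_B$ grows at rate at most $k$.
For large noise both entropies are close to their Gaussian values, so $\alpha_*$ arises as a limit point of $\ee^{-2t}\alpha(t)$.
We never need to know that $h$ is differentiable, because the inequalities we use survive mollification in $\alpha$.

Several ingredients have earlier sources.
Adding noise at state-dependent scalar rates goes back to the proof of the Entropy Power Inequality by Stam and Blachman \cite{Stam,Blachman}, which K\"onig and Smith \cite{KS} adapted to bosonic systems.
Our matrix-valued rate is reminiscent of the normalization by the inverse covariance in Eldan's stochastic localization \cite{Eldan}.
Zamir \cite{Zamir} and Rioul \cite{Rioul} derived Stam-type inequalities from data processing.
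Proposition~\ref{prop:stam} below and the semicontinuity argument in Proposition~\ref{prop:upper} are taken from Propositions 2, 5 and 8 of Ref.~\onlinecite{DT}, and the bound of Proposition~\ref{prop:lower} appears, with a different argument, in the proof of Proposition 10 there. We prove all of them here.
Classical Gaussian comparisons were obtained by Zamir and Feder \cite{ZF} and by Aras and Courtade \cite{AC}.
The latter fix the maps and the weights and deduce the comparison from the forward-reverse Brascamp--Lieb inequality, whereas we prove the comparison first.

Section~\ref{sec:prel} lists the standard facts that we use, and Section~\ref{sec:heat} derives from them three properties of the functions $h_B$.
Theorem~\ref{thm:comp} is proved in Section~\ref{sec:comp} and Theorem~\ref{thm:main} in Section~\ref{sec:proof}.
In Section~\ref{sec:appl} we recover the multimode conditional quantum Entropy Power Inequality.

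\section{Preliminaries}\label{sec:prel}

A \emph{system of dimension $k$} is either a bosonic system with $k/2$ modes or a random variable in $\mathbb{R}^k$ with a density.
The output of $\Phi_B$ is always such a system, since $k$ linearly independent commuting quadratures are unitarily equivalent to $k$ position operators.

We use one notation for both cases.
If $Y$ is classical with density $p$, a state of $YM$ is the operator-valued function $\sigma(y)=p(y)\,\sigma_M(y)$.
The trace over $Y$ is the integral with respect to $\dd^ky/(2\pi)^{k/2}$, $\mathbb{I}_Y$ is the constant function $1$, and $R^Y$ is the vector of the coordinates.
In both cases, $S(Y|M)(\sigma)=-\Tr[\sigma\ln\sigma]-S(M)$.
If $X$ itself is classical, $\Phi_B$ maps the law of $X$ to the law of $BX$.

For $z\in\mathbb{R}^k$, let $T_z$ be the channel that shifts $R^Y$ by $z$, \emph{i.e.}, the conjugation by a displacement operator or the translation of a density.
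It preserves the entropy and the state of $M$, and $z\mapsto T_z(\sigma)$ is continuous in trace norm.

\begin{defn}[Heat semigroup]
For a real symmetric $k\times k$ matrix $\beta\ge0$ we set $\cN_\beta(\sigma)=\mathbb{E}\,T_Z(\sigma)$, where $Z$ is centered Gaussian with covariance matrix $\beta$.
\end{defn}

The channel $\cN_\beta$ adds $\beta$ to the covariance matrix, and the definitions give
\begin{equation}\label{eq:cov}
\cN_\alpha\circ\cN_\beta=\cN_{\alpha+\beta}\,,\qquad\Phi_B\circ T_z=T_{Bz}\circ\Phi_B\,,\qquad\Phi_B\circ\cN_\alpha=\cN_{B\alpha B^T}\circ\Phi_B\,.
\end{equation}

We rely on three standard facts.
\begin{description}
\item[Relative entropy] The relative entropy $S(\sigma\|\tau)=\Tr[\sigma(\ln\sigma-\ln\tau)]$ of two states is nonnegative, lower semicontinuous in trace norm, and nonincreasing under channels (data processing).
This holds on every von Neumann algebra, hence also when some of the systems are classical; see Chapter 5 of Ref.~\onlinecite{OP}.

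\item[Partition function] Let $\Gamma>0$ and $H_\Gamma=\frac12\,(R^Y)^T\,\Gamma^{-1}R^Y$. Then
\begin{equation}\label{eq:Z}
\Tr\,\ee^{-H_\Gamma}\le\sqrt{\det\Gamma}\,.
\end{equation}
For classical $Y$ equality holds.
For quantum $Y$, Williamson's normal form \cite{Serafini} turns $H_\Gamma$ into a sum of oscillators with frequencies $1/\nu_j$, where $\prod_j\nu_j=\sqrt{\det\Gamma}$. The $j$-th oscillator contributes the factor $1/(2\sinh\frac{1}{2\nu_j})\le\nu_j$.

\item[Resolution of the identity] Every state $\sigma$ of $YM$ satisfies, in the weak sense,
\begin{equation}\label{eq:res}
\int_{\mathbb{R}^k}T_z(\sigma)\,\frac{\dd^kz}{(2\pi)^{k/2}}=\mathbb{I}_Y\otimes\sigma_M\,.
\end{equation}
For classical $Y$ this is the translation invariance of the Lebesgue measure.
For quantum $Y$ it is the orthogonality relation of the displacement operators \cite{Werner}, applied to the blocks of $\sigma$ in a basis of $M$.
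\end{description}

\section{The conditional entropy under the heat semigroup}\label{sec:heat}

In this section and the next, $X$ is a quantum or classical system of dimension $n$, and $\rho$ is a fixed state as in Theorem~\ref{thm:comp}.
After a displacement we may assume that $\rho_X$ is centered.
Its covariance matrix $\gamma$ is positive definite, since every nonzero linear combination of the $R_i^X$ has a density.
For an admissible $B\in\mathbb{R}^{k\times n}$ and an $n\times n$ matrix $\alpha\ge0$, let
\begin{equation}
h_B(\alpha)=S(Y|M)\left(\Phi_B(\cN_\alpha(\rho))\right)\,,\qquad h=h_{I_n}\,.
\end{equation}
By \eqref{eq:cov}, $h_B(\alpha)$ depends on $\alpha$ only through $B\alpha B^T$.
The value $h(0)=S(X|M)(\rho)$ is finite.

\begin{prop}[Upper bound]\label{prop:upper}
The function $h_B$ is upper semicontinuous on $\{\alpha\ge0\}$, and $h_B(\alpha)\le S_G\left(B(\alpha+\gamma)B^T\right)$.
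\end{prop}
\begin{proof}
The state $\sigma_\alpha=\Phi_B(\cN_\alpha(\rho))$ is centered, has covariance matrix $B(\alpha+\gamma)B^T$, and has marginal $\rho_M$ on $M$.
For $\Gamma>0$ let $\omega_\Gamma=\ee^{-H_\Gamma}/\Tr\,\ee^{-H_\Gamma}$.
Expanding the relative entropy gives the following identity in $[-\infty,\infty)$:
\begin{equation}
h_B(\alpha)=\frac12\,\tr\left[\Gamma^{-1}B(\alpha+\gamma)B^T\right]+\ln\Tr\,\ee^{-H_\Gamma}-S(\sigma_\alpha\|\omega_\Gamma\otimes\rho_M)\,.
\end{equation}
Since $\cN_\alpha(\rho)=\mathbb{E}\,T_{\sqrt\alpha Z}(\rho)$ with $Z$ standard Gaussian, $\sigma_\alpha$ is continuous in $\alpha$ in trace norm.
Keeping $\Gamma$ fixed, we obtain the semicontinuity.
Choosing $\Gamma=B(\alpha+\gamma)B^T$, dropping the relative entropy and using \eqref{eq:Z}, we obtain the bound.
\end{proof}

\begin{prop}[Lower bound]\label{prop:lower}
For every $\alpha>0$ we have $h_B(\alpha)\ge S_G\left(B\alpha B^T\right)$.
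\end{prop}
\begin{proof}
Let $\sigma=\Phi_B(\rho)$, $\beta=B\alpha B^T$ and $s>0$.
Write $g_\beta$ for the centered Gaussian density with covariance matrix $\beta$.
The channel $g\mapsto\int g(z)\,T_z(\sigma)\,\dd^kz/(2\pi)^{k/2}$ maps $g_\beta$ to $\cN_\beta(\sigma)$ and $g_{sI}$ to $\cN_{sI}(\sigma)$.
Since $g_{sI}\le s^{-k/2}$, \eqref{eq:res} gives $\cN_{sI}(\sigma)\le s^{-k/2}\,\mathbb{I}_Y\otimes\rho_M$.
By the operator monotonicity of the logarithm and then by data processing,
\begin{equation}
\frac k2\ln s-h_B(\alpha)\le S\left(\cN_\beta(\sigma)\|\cN_{sI}(\sigma)\right)\le S(g_\beta\|g_{sI})=\frac k2\ln s-S_G(\beta)+\frac{\tr\,\beta}{2s}\,.
\end{equation}
Cancel $\frac k2\ln s$ and let $s\to\infty$.
\end{proof}

In particular, $h_B$ is finite and locally bounded on $\{\alpha>0\}$.
We call a function of $\alpha$ \emph{increasing} if it is nondecreasing for the positive semidefinite order.

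\begin{prop}[Integral Stam inequality]\label{prop:stam}
On $\{\alpha>0\}$, the functions $h$ and $h-h_B$ are increasing, and $h\ge h(0)$.
\end{prop}
\begin{proof}
Let $\alpha>0$, $\beta\ge0$ and $\tau=\cN_\alpha(\rho)$, and let $Z$ be centered Gaussian with covariance matrix $\beta$.
By \eqref{eq:cov}, the states $\Phi_B(T_Z(\tau))$ all have the same finite entropy as $\Phi_B(\tau)$, and their average is $\Phi_B(\cN_\beta(\tau))$. Therefore
\begin{equation}
h_B(\alpha+\beta)-h_B(\alpha)=\mathbb{E}\,S\left(\Phi_B(T_Z(\tau))\,\|\,\Phi_B(\cN_\beta(\tau))\right)\,.
\end{equation}
The right-hand side is nonnegative, and by data processing it is largest for $B=I_n$.
This proves the first two assertions.
As $h(0)$ is finite, the identity holds also for $B=I_n$, $\alpha=0$ and $\beta>0$, which proves the third.
\end{proof}

\section{Proof of Theorem 2}\label{sec:comp}

From here on, the proof of Theorem~\ref{thm:comp} is calculus on the space of the real symmetric $n\times n$ matrices.
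Gradients refer to the inner product $\tr[\alpha\beta]$.

\subsection{Smoothing}

Fix $\varepsilon>0$ and put $\gamma_\varepsilon=\gamma+\varepsilon I$.
Let $W$ be a random symmetric matrix with a smooth density supported in a compact subset of $\{0<W<\varepsilon I\}$, and let
\begin{equation}
u_B(\alpha)=\mathbb{E}\,h_B(\alpha+W)\,,\qquad u=u_{I_n}\,.
\end{equation}
Since $h_B$ is measurable and locally bounded on $\{\alpha>0\}$, the convolution $u_B$ is defined and smooth in a neighborhood of $\{\alpha\ge0\}$.
For $\alpha\ge0$, Propositions~\ref{prop:upper}--\ref{prop:stam} give
\begin{gather}
S_G\left(B\alpha B^T\right)\le u_B(\alpha)\le S_G\left(B(\alpha+\gamma_\varepsilon)B^T\right)\,,\label{eq:sandwich}\\
\nabla u\ge0\,,\qquad\nabla u_B\le\nabla u\,,\qquad u(0)\ge h(0)\,,\label{eq:grad}
\end{gather}
where $S_G=-\infty$ on singular matrices.

Moreover, $u_B(\alpha)$ depends only on $B\alpha B^T$.
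Hence $\nabla u_B$ lies in the range of the adjoint map $C\mapsto B^TCB$, and has rank at most $k$.

To make the gradient of $u$ invertible, we put
\begin{equation}
v(\alpha)=u(\alpha)-\varepsilon\,\ee^{-\tr\,\alpha}\,,\qquad J=\nabla v=\nabla u+\varepsilon\,\ee^{-\tr\,\alpha}\,I>0\,.
\end{equation}

\subsection{The flow}

Let $\alpha(t)$, $0\le t<t_{\max}$, be the maximal solution of
\begin{equation}
\alpha'(t)=J(\alpha(t))^{-1}\,,\qquad\alpha(0)=0\,.
\end{equation}
It does not depend on $B$, and $\alpha(t)>0$ for $t>0$.
The key computation is
\begin{equation}\label{eq:key}
\frac{\dd}{\dd t}\,v(\alpha(t))=\tr\left[J\,J^{-1}\right]=n\,,\qquad
\frac{\dd}{\dd t}\,u_B(\alpha(t))=\tr\left[J^{-\frac12}\,\nabla u_B\,J^{-\frac12}\right]\le k\,.
\end{equation}
Indeed, the last matrix has at most $k$ nonzero eigenvalues, and each of them is at most $1$ because $\nabla u_B\le J$.

Integrating \eqref{eq:key}, and using $u\ge v$ and $v(0)\ge h(0)-\varepsilon$, we get
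\begin{equation}
u(\alpha(t))\ge h(0)-\varepsilon+n\,t\,,\qquad u_B(\alpha(t))\le u_B(0)+k\,t\,.
\end{equation}
Let $\beta(t)=\ee^{-2t}\alpha(t)$.
Multiplying a $k\times k$ matrix by $\ee^{-2t}$ lowers $S_G$ by $k\,t$, so \eqref{eq:sandwich} yields
\begin{equation}\label{eq:beta}
S_G\left(\beta(t)+\ee^{-2t}\gamma_\varepsilon\right)\ge h(0)-\varepsilon\,,\qquad S_G\left(B\beta(t)B^T\right)\le u_B(0)\,.
\end{equation}
By \eqref{eq:sandwich} we also have $u_B(0)\le S_G(B\gamma_\varepsilon B^T)$.
Letting $B$ range over the nonzero row vectors in the second inequality of \eqref{eq:beta}, we find
\begin{equation}\label{eq:bound}
0\le\beta(t)\le\gamma_\varepsilon\,.
\end{equation}
Thus, on bounded time intervals $\alpha(t)$ stays in a compact subset of the domain of $J^{-1}$, and $t_{\max}=\infty$.

\subsection{The limit}

For each $\varepsilon$, let $\beta_\varepsilon$ be the value of $\beta(t)$ at $t=1/\varepsilon$.
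By \eqref{eq:bound}, $\beta_\varepsilon$ converges along some sequence $\varepsilon\to0$ to a matrix $0\le\alpha_*\le\gamma$.
The first inequality of \eqref{eq:beta} gives $\det(\ee\,\alpha_*)\ge\ee^{2h(0)}$, so that
\begin{equation}\label{eq:lim1}
\alpha_*>0\,,\qquad S_G(\alpha_*)\ge h(0)\,.
\end{equation}
The number $u_B(0)$ is an average of $h_B$ over $\{0<W<\varepsilon I\}$, and $h_B$ is upper semicontinuous at $0$.
The second inequality of \eqref{eq:beta} therefore gives, for every admissible $B$,
\begin{equation}
S_G\left(B\alpha_*B^T\right)\le\limsup_{\varepsilon\to0}u_B(0)\le h_B(0)\,.
\end{equation}
The choice $B=I_n$, together with \eqref{eq:lim1}, shows that $S_G(\alpha_*)=h(0)$. This proves \eqref{eq:comp}.
\qed

\section{Proof of Theorem 1}\label{sec:proof}

\subsection{The quantum constant}

For any $\rho\in\cS(XM)$, Theorem~\ref{thm:comp} and $p_i\ge0$ give
\begin{equation}\label{eq:up}
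S(X|M)-\sum_{i=1}^Kp_i\,S(Y_i|M)\le S_G(\alpha_*)-\sum_{i=1}^Kp_i\,S_G\left(B_i\alpha_*B_i^T\right)\le f_G(\mathbf{B},\mathbf{p})\,.
\end{equation}
Hence $f_Q\le f_G$.

Conversely, take any $\rho\in\cS(XM)$, with covariance matrix $\gamma$, and let $\alpha>0$ and $t>0$.
Insert the state $\cN_{t\alpha}(\rho)\in\cS(XM)$ in \eqref{eq:fQ}.
By Propositions~\ref{prop:upper} and~\ref{prop:lower} and the scaling condition,
\begin{align}
f_Q(\mathbf{B},\mathbf{p})&\ge S_G(t\alpha)-\sum_{i=1}^Kp_i\,S_G\left(B_i(t\alpha+\gamma)B_i^T\right)\nonumber\\
&=S_G(\alpha)-\sum_{i=1}^Kp_i\,S_G\left(B_i(\alpha+\gamma/t)B_i^T\right)\,.
\end{align}
Letting $t\to\infty$ and taking the supremum over $\alpha$, we get $f_Q\ge f_G$.

\subsection{The classical constant}

What remains is Lieb's theorem $f=f_G$, which also follows from Theorem~\ref{thm:comp}.
Gaussian variables show that $f\ge f_G$.
The classical case of Theorem~\ref{thm:comp} gives \eqref{eq:up}, with trivial $M$, for every random variable with finite entropy and finite second moments.
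The truncation in Lemma~\ref{lem:trunc} of Appendix~\ref{app:trunc} removes the assumption on the moments, so $f\le f_G$.
\qed

\section{Application: the quantum Entropy Power Inequality}\label{sec:appl}

Since one matrix $\alpha_*$ serves every $B$, Theorem~\ref{thm:comp} also turns nonlinear inequalities for determinants into inequalities for conditional entropies.
As an example, we recover the multimode conditional quantum Entropy Power Inequality of Falco and De Palma \cite{FD}.

\begin{cor}
Let $X=X_1\cdots X_K$, where each $X_i$ is a bosonic system with $m$ modes.
Let $Y$ be the output of $\Phi_B$ for $B=(A_1\;\cdots\;A_K)$, where $A_i\in\mathbb{R}^{2m\times2m}$ and $\sum_iA_i\Delta_{2m}A_i^T=\Delta_{2m}$.
If $\rho\in\cS(XM)$ satisfies $S(X|M)=\sum_iS(X_i|M)$, then
\begin{equation}
\ee^{\frac{S(Y|M)}{m}}\ge\sum_{i=1}^K|\det A_i|^{\frac1m}\,\ee^{\frac{S(X_i|M)}{m}}\,.
\end{equation}
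\end{cor}
\begin{proof}
Let $\alpha_1,\ldots,\alpha_K$ be the diagonal blocks of $\alpha_*$.
Theorem~\ref{thm:comp} and the subadditivity of the Gaussian entropy give
\begin{equation}
S_G(\alpha_*)=\sum_iS(X_i|M)\ge\sum_iS_G(\alpha_i)\ge S_G(\alpha_*)\,.
\end{equation}
Equality holds throughout, so $\alpha_*$ is block diagonal and $S(X_i|M)=S_G(\alpha_i)$ for each $i$.
By Theorem~\ref{thm:comp} and Minkowski's determinant inequality,
\begin{equation}
\ee^{\frac{S(Y|M)}{m}}\ge\det\left(\ee\sum_iA_i\alpha_iA_i^T\right)^{\frac1{2m}}\ge\sum_i|\det A_i|^{\frac1m}\det(\ee\,\alpha_i)^{\frac1{2m}}\,,
\end{equation}
which is the stated bound.
\end{proof}

\appendix

\section{Random variables without second moments}\label{app:trunc}

\begin{lem}\label{lem:trunc}
Let $X$ be a random variable in $\mathbb{R}^n$ with finite entropy, and for large $r\in\mathbb{N}$ let $X_r$ be $X$ conditioned on $|X|\le r$.
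Then $X_r$ has finite entropy.
Moreover, $S(BX_r)\to S(BX)$ as $r\to\infty$, for every $B$ with full row rank such that $S(BX)$ is defined in $[-\infty,\infty]$.
\end{lem}
\begin{proof}
Let $q$ be the density of $Y=BX$, and put $c_r=\mathbb{P}(|X|\le r)$ and $w_r(y)=\mathbb{P}(|X|\le r\,|\,Y=y)$.
Then $c_r\to1$ and $w_r(Y)\uparrow1$ almost surely.
The density of $BX_r$ is $w_r\,q/c_r$, so
\begin{equation}
S(BX_r)=\ln c_r-\frac{1}{c_r}\,\mathbb{E}\left[w_r(Y)\ln q(Y)\right]-\frac{1}{c_r}\,\mathbb{E}\left[w_r(Y)\ln w_r(Y)\right]\,.
\end{equation}
This is finite for $B=I_n$.
The first expectation tends to $-S(Y)$ by monotone convergence, applied separately to the positive and negative parts of $\ln q$.
The second tends to $0$ by bounded convergence.
\end{proof}

\end{document}
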